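\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Least number of dampers for a finite variance of transmitted power in the Gaussian orthogonal ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far large fluctuations of the transmitted power $T$ can be suppressed by adapting $M$ dampers to the sample. The structure is an $N\times N$ matrix from the Gaussian orthogonal ensemble, there is no uniform absorption, and the source and receiver are chosen at random after the dampers. For any dampers the probability that $T>t\ge1$ is at least $c\,t^{-(M+1)(M+2)/4}$. An explicit set of distributed, frequency-independent dampers attains this bound, up to a constant independent of $N$, throughout a given band in the bulk of the spectrum. Thus two dampers can give a bounded variance and one cannot, whereas the known formulas for sample-independent dampers require seven. If $2\le M\le5$ dampers may touch only $k$ sites, $M\le k\le cN/\ln N$, the least band-averaged mean square power is $(N/k)^{(6-M)/M}N^{o(1)}$ with high probability. For six point dampers it still diverges with $N$, however they are placed and tuned.
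\end{abstract}

\maketitle

\section{Introduction}

Random matrix theory describes the response of a reverberant body by the Green function $G(E)=(E-H+\ii\Gamma)^{-1}$, where $H$ belongs to the Gaussian orthogonal ensemble (GOE) and $\Gamma$ accounts for the losses. The power received at a site $i$ from a source at $j\ne i$ is $T=|G_{ij}(E)|^2$. Motivated by ultrasonic measurements \cite{LWR}, Rozhkov, Fyodorov and Weaver \cite{RFW} used supersymmetry to express the ensemble averages $\overline T$ and $\overline{T^2}$ of a large system with $M$ dampers as threefold integrals. Without uniform absorption these integrals need not converge. The region in which both noncompact variables are of order $\lambda\gg1$ contributes $\int^\infty\lambda^{4n-3-M}d\lambda$ to $\overline{T^n}$, $n=1,2$. A finite mean therefore takes three dampers, and a finite variance takes seven. The cause is the occasional ``dark'' mode that nearly vanishes at every damper.

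Whole distributions are now known, for the power when time reversal invariance is broken \cite{GUE} and for off-diagonal scattering amplitudes and cross sections \cite{Kumar,KG}; see \cite{FS} for a recent review. In this theory the loss channels are independent of $H$. Someone who installs dampers on a particular body is free to measure its modes first. Optimal damping has been studied for deterministic systems \cite{Veselic}, and control theory provides results on the controllability of random matrices \cite{OT} and on the cost of clustered eigenvalues \cite{Olshevsky}. To our knowledge, the best achievable statistics of $T$ have not been determined.

Our aim is to find how much this freedom is worth. We prove that, in the bulk of the spectrum and without uniform absorption, the best $M$ dampers keep $\overline{T^n}$ bounded as $N\to\infty$ if and only if
\begin{equation}
4n<(M+1)(M+2).\label{threshold}
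\end{equation}
The condition found above for $n=1,2$ is $4n<M+2$. We prove that this smaller range cannot be enlarged by moving or tuning point dampers. For $M\ge2$ we also find the power law that connects the two cases as the dampers are spread over more sites.

Several ingredients have earlier sources. That $M$ channels cannot damp an $(M+1)$-fold degenerate level is classical \cite{Hautus,FW}, and the exponent in Eq.~(\ref{threshold}) comes from the von Neumann--Wigner count of conditions for such a degeneracy \cite{vNW}. Splitting a spectrum into $M$ separated subsequences is familiar from observability theory \cite{JZ}. Weights comparable to the level spacings occur in Rupam's work on inner functions \cite{Rupam}, which also presents Baranov's example of a separated spectrum for which no weights are uniformly good. A GOE spectrum has arbitrarily tight clusters and long gaps, and the task is to handle both at the cost of only a constant. The proofs do not use supersymmetry. Apart from textbook facts, they rely on one published result, the local law of Ref.~\cite{BMP}.

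Section II finds the optimal tail of $T$. Section III treats dampers attached to a limited number of sites. Section IV draws the consequences for the relative variance, and Section V concludes. Two technical lemmas are proved in the Appendices.

\section{Optimal tail of the transmitted power}

\subsection{The system}

Let $H$ be a real symmetric centered Gaussian matrix with $\overline{H_{ij}H_{kl}}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/N$, so that its spectrum fills $[-2,2]$. By $M\ge1$ dampers we mean a loss matrix $\Gamma=WW^T$, where $W$ is a real $N\times M$ matrix. It may depend on $H$ and on auxiliary randomness. The pair $(i,j)$ is uniformly distributed over pairs of distinct sites and independent of $(H,\Gamma)$. Some condition of this kind is needed, since a stiff damper placed on a known receiver would silence it.

We fix a compact band $I\subset(-2,2)$ of positive length, and a compact interval $J\subset(-2,2)$ containing $I$ in its interior. The positive constants $c,C$ may depend on $M$, $I$, $J$ and the orders of the moments considered, but not on $N$, which is always sufficiently large. Put
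\[
D=(M+1)(M+2)/2 .
\]

\begin{theorem}
(a) For every choice of $M$ dampers, even one tuned to the given $E\in I$,
\[
\Prob(T>t)\ge c\,t^{-D/2},\qquad t\ge1 .
\]
(b) There is a choice of $M$ dampers, independent of $E$ and with $\|\Gamma\|\le4$, such that
\[
\Prob(T>t)\le C\,t^{-D/2},\qquad t\ge1,\quad E\in I .
\]
This upper bound also holds for each fixed pair $i\ne j$.
\end{theorem}

Integration over $t$ gives the criterion (\ref{threshold}).

\subsection{Basic definitions and estimates}

Write $H=N^{-1}OXO^T$ with $X=\mathrm{diag}(x_1<\dots<x_N)$. We call the $x_r$ levels; their spacing in the bulk is of order one. With random signs for the eigenvectors, $O$ is a Haar orthogonal matrix independent of $X$. Put $x=NE$ and $w=\sqrt N\,O^TW$. The row $w_r\in\mathbb R^M$ holds the couplings of mode $r$, and
\begin{equation}
G=N\,O\cG O^T,\qquad \cG(x)=(x-X+\ii ww^T)^{-1}.\label{modal}
\end{equation}
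We always take $x$ different from the levels, so that the inverse exists. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\E$ is another notation for the ensemble average. Define
\[
S(z)=\sum_r\frac1{x_r-z},\qquad \Sigma(x)=\mathrm{Im}\,S(x+\ii)=\sum_r\frac1{1+(x-x_r)^2},
\]
\[
d(x)=\min\{1,\ \text{distance from $x$ to the $(M+1)$th nearest level}\},\qquad g_r=d(x_r).
\]
In $g_r$ the level $x_r$ itself counts as the nearest. The function $d$ is 1-Lipschitz. At most $2\Sigma(x)$ levels lie within distance one of $x$.

Let $m_{\rm sc}$ be the Stieltjes transform of the semicircle law. Theorem 1.1 and Remark 1.3 of Ref.~\cite{BMP} give an $\eta_0>0$ such that, for every $q\ge1$,
\begin{equation}
\E\,|S(z)-m_{\rm sc}(z/N)|^q\le C_q(\mathrm{Im}\,z)^{-q},\qquad |\mathrm{Re}\,z|\le2N,\quad 0<\mathrm{Im}\,z\le\eta_0N .\label{local}
\end{equation}
In particular all moments of $S(x+\ii)$ and $\Sigma(x)$ are bounded uniformly for $x\in NJ$. Appendix A derives the following consequences.

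\begin{lemma}
Fix an integer $l\ge1$. Let $x\in NJ$, $1\le R\le\sqrt N$ and $U=(x-R,x+R)$. Let $y$ range over the ordered $l$-tuples of distinct levels in $U$, and let $y'$ be the set of the other $N-l$ levels. The constants below may depend on $l$.

(i) A given subinterval of $U$ of length at least $R/2$ contains fewer than $l$ levels with probability at most $C_qR^{-q}$, for every $q$.

(ii) For nonnegative functions $F$ and $\Psi$, with $\Delta$ the Vandermonde determinant,
\[
\E\sum_yF(y)\Psi(y')\le CR^C\Big(\E\max_y\Psi(y')^2\Big)^{1/2}\int_{U^l}F\,|\Delta| .
\]

(iii) For $0<\eta\le c$, with probability at least $c\,\eta^{l(l+1)/2}$ there are $l$ levels within $\eta$ of $x$ while the other levels satisfy $\sum(x-x_r)^{-2}\le C$.
\end{lemma}

We also need a deterministic bound. If $\psi=\cG f$ and $v=\sum_r\psi_rw_r$, then
\begin{equation}
(x-x_r)\psi_r=f_r-\ii\,w_r\cdot v,\qquad |v|^2=\mathrm{Im}\,\psi^\dagger f .\label{balance}
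\end{equation}

\begin{lemma}
For $h>0$ let $\cA=\{r:|x-x_r|<h\}$. Let $\sigma$ be the minimum of $|\sum_{r\in\cA}\psi_rw_r|$ over unit vectors $(\psi_r)_{r\in\cA}$, with $\sigma=\infty$ if $\cA$ is empty. Put
\[
\alpha=\Big\|\sum_{r\notin\cA}\frac{w_rw_r^T}{x-x_r}\Big\|,\qquad \beta^2=\sum_{r\notin\cA}\frac{|w_r|^2}{(x-x_r)^2}.
\]
Then $\|\cG(x)\|\le 2/h+3\beta^2+3(1+\alpha)^2/\sigma^2$.
\end{lemma}

\emph{Proof.} Let $|f|=1$. By Eq.~(\ref{balance}), $|v|^2\le|\psi|$, and the part of $\psi$ outside $\cA$ has norm at most $1/h+\beta|v|$. This part contributes at most $\beta+\alpha|v|$ to $v$. Hence the part inside $\cA$ has norm at most $[\beta+(1+\alpha)|v|]/\sigma$. Thus $|\psi|\le a+b|\psi|^{1/2}$ with $a=1/h+\beta/\sigma$ and $b=\beta+(1+\alpha)/\sigma$. It follows that $|\psi|\le2a+b^2$, which implies the claim. $\square$

\subsection{Bounding the tail from below}

Choose $M+1$ sources and $M+1$ receivers at random, all distinct. The corresponding square submatrix of $(E-H)^{-1}$ is
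\[
G^0=\sum_r\frac{p_rq_r^T}{x-x_r},
\]
where $p_r,q_r\in\mathbb R^{M+1}$ consist of entries of the $r$th column of $\sqrt N\,O$. Condition on levels in the event of Lemma 1(iii) with $l=M+1$. This event has probability at least $c\eta^D$.

A block of $\sqrt N\,O$ of fixed size converges in law to a standard Gaussian matrix. Hence, with conditional probability at least $3/4$, the $M+1$ close levels contribute to $G^0$ a matrix whose least singular value is at least $c/\eta$. By exchangeability of the sites, each entry of the remainder has mean square at most $\frac N{N-1}\sum(x-x_r)^{-2}\le C$, the sum being over the other levels. For small $\eta$ the least singular value of $G^0$ is therefore at least $c/2\eta$ with conditional probability at least $1/2$.

The difference $G-(E-H)^{-1}=-\ii(E-H)^{-1}\Gamma G$ has rank at most $M$. So the submatrix of $G$ agrees with $G^0$ on some unit vector, and one of its $(M+1)^2$ entries has modulus at least $c'/\eta$. Each entry has the law of $G_{ij}$. Thus $\Prob(|G_{ij}|\ge c'/\eta)\ge c\eta^D$ for all small $\eta$, which proves Theorem 1(a).

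\subsection{Constructing the dampers}

Let $\mu(r)\in\{1,\dots,M\}$ be the residue of $r$ modulo $M$, called the class of $r$, and let $e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$. We take
\begin{equation}
w_r=\sqrt{a_r}\,e_{\mu(r)},\qquad W=N^{-1/2}Ow .\label{cyclic}
\end{equation}
The weights must meet two demands. Strong coupling to a tight cluster traps one of its modes, so $a_r$ should be of order $g_r$. Also, distant modes must not add up to a large reactive term $\alpha$. We meet both by letting the levels of each class share out the Lebesgue measure on $NJ$:
\begin{equation}
a_r=g_r\int_{NJ}\frac{\phi(t-x_r)}{Z_{\mu(r)}(t)}\,dt,\qquad Z_\mu(t)=\frac1N+\sum_{\mu(s)=\mu}g_s\,\phi(t-x_s),\qquad \phi(u)=(1+|u|)^{-4}.\label{design}
\end{equation}
The columns of $W$ are orthogonal, with squared norms $N^{-1}\sum_{\mu(r)=\mu}a_r\le|J|$. Hence $\|\Gamma\|\le4$.

Since $g_r\le|x_r-x_{r\pm M}|$, the open intervals of length $g_r\le1$ centered at the levels of one class are disjoint. Consequently
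\begin{equation}
\sum_{\mu(r)=\mu}g_r(1+|t-x_r|)^{-2}\le C,\qquad Z_\mu(t)\le C .\label{packing}
\end{equation}
Fix $x\in NI$ and put
\[
Q(t)=\max_\mu\frac1{Z_\mu(t)},\qquad B=\int_{NJ}\frac{Q(t)\,dt}{1+(t-x)^2}.
\]
Equations (\ref{design}) and (\ref{packing}) give
\begin{equation}
c\,g_r\le a_r\le CB\,g_r\qquad\text{if }|x-x_r|<1 .\label{near}
\end{equation}

To control the distant levels, let $z=x+\ii$ and $K_\mu=\sum_{\mu(r)=\mu}a_r/(z-x_r)$. By Eq.~(\ref{design}),
\[
K_\mu-\int_{NJ}\frac{dt}{z-t}=\int_{NJ}\frac{dt}{Z_\mu(t)}\Big[\sum_{\mu(r)=\mu}g_r\phi(t-x_r)\Big(\frac1{z-x_r}-\frac1{z-t}\Big)-\frac1{N(z-t)}\Big].
\]
Because $|z-t|\le|z-x_r|(1+|t-x_r|)$, the difference in parentheses has modulus at most $(1+|t-x_r|)^2/|z-t|^2$. Using Eq.~(\ref{packing}) and $|z-t|\le5N$, we bound the square bracket by $C/|z-t|^2$. The integral on the left is bounded since $I$ lies in the interior of $J$. Therefore $|K_\mu|\le C(1+B)$. For real $u$ we have
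\[
\Big|\frac{\mathbf 1_{|u|\ge1}}u-\mathrm{Re}\frac1{u+\ii}\Big|\le-\mathrm{Im}\frac1{u+\ii},\qquad \frac{\mathbf 1_{|u|\ge1}}{u^2}\le-2\,\mathrm{Im}\frac1{u+\ii}.
\]
So the levels with $|x-x_r|\ge1$ contribute at most $C(1+B)$ to both $\alpha$ and $\beta^2$ in Lemma 2.

For any $h\le d(x)/2$ the set $\cA$ consists of at most $M$ consecutive levels. They belong to different classes, so their vectors $w_r$ are orthogonal. The Lipschitz property of $d$ gives
\begin{equation}
g_r\ge h\quad(r\in\cA),\qquad g_r\le\Big(1+\frac{d(x)}h\Big)|x-x_r|\quad(r\notin\cA).\label{lip}
\end{equation}
Take $h=d(x)/2$. By Eqs.~(\ref{near}) and (\ref{lip}), $\sigma^2\ge ch$, and the levels with $h\le|x-x_r|<1$ contribute at most $CB\Sigma$ to $\alpha$ and $CB\Sigma/h$ to $\beta^2$. Lemma 2 yields $\|\cG\|\le C(1+B)^2(1+\Sigma)^2/d(x)$.

Finally, $\cG$ differs from $\mathrm{diag}[\mathbf 1_{|x-x_r|\ge1}/(x-x_r)]$ by a matrix of rank at most $M+2\Sigma$ and norm at most $\|\cG\|+1$. The diagonal matrix has squared Frobenius norm at most $2\Sigma$. We obtain, for every configuration of distinct levels,
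\begin{equation}
\|\cG(x)\|_F\le\frac Y{d(x)},\qquad Y=C(1+B)^2(1+\Sigma)^3 .\label{key}
\end{equation}

\subsection{Performing the ensemble average}

To get the exact tail we must show that $Y$ stays moderate even when $d(x)$ is small. Let $Y^*$ be the supremum of $Y$ over all configurations obtained by moving levels within $(x-1,x+1)$. We claim that all moments of $Y^*$ are bounded uniformly in $N$. Such moves at most double $\Sigma$, so only $B$ needs attention.

For $t\in NJ$ let $\omega(t)$ be the least $\omega\ge1$ such that each of $[t-\omega,t-1]$ and $[t+1,t+\omega]$ contains a run of $M+2$ consecutive levels with all gaps at least $1/\omega$. Set $\omega(t)=\infty$ if there is none. One of the two intervals misses $(x-1,x+1)$, and its run survives the moves. The inner $M$ levels of this run represent all classes and have $g_r\ge1/\omega$. Hence, in every moved configuration,
\begin{equation}
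Q(t)\le\min\{N,(1+\omega(t))^5\}.\label{Qstar}
\end{equation}

Fix an integer $q\ge1$, let $u\le\sqrt N$ be large, and put $R=u^\theta$ with $0<\theta<1$. If $(t-R,t+R)$ contains $2q$ gaps shorter than $1/u$, it contains $q$ disjoint pairs of levels that close. By Lemma 1(ii) with $l=2q$, this has probability at most $CR^Cu^{-2q}$. We choose $\theta=\theta(q)$ so small that the bound is at most $Cu^{-q}$. By Lemma 1(i), each of $(t-R,t-1)$ and $(t+1,t+R)$ contains at least $2q(M+2)$ levels, except with probability $Cu^{-q}$. Outside these exceptional events the short gaps cut each interval into at most $2q$ runs, one of which has at least $M+2$ levels. Thus $\Prob(\omega(t)>u)\le C_qu^{-q}$. The right side of Eq.~(\ref{Qstar}) therefore has bounded moments, and Minkowski's integral inequality proves the claim.

Now use Lemma 1(ii) with $l=M+1$ and $R=1$. Take for $F$ the indicator of $(x-\eta,x+\eta)^l$, and for $\Psi(y')$ the supremum of $Y^q$ over all positions of the $l$ missing levels in $U$. Since $\max_y\Psi(y')\le(Y^*)^q$,
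\begin{equation}
\E\big[Y^q\,\mathbf 1_{d(x)<\eta}\big]\le C_q\,\eta^D,\qquad q\ge0 .\label{joint}
\end{equation}
For $\eta>1$ the same bound follows from $\E\,Y^q\le C_q$.

The matrix $\cG$ depends only on the levels. A uniform unit vector $o$ in a subspace of dimension at least $N-1$ satisfies $\E|Lo|^q\le C_qN^{-q/2}\|L\|_F^q$ for any matrix $L$. Apply this in Eq.~(\ref{modal}) first to row $j$ of $O$, given row $i$, and then to row $i$. Together with Eq.~(\ref{key}) it gives $\E(|G_{ij}|^q\mid X)\le C_q(Y/d)^q$. Take $q=D+1$ and split according to $2^s/u\le d(x)<2^{s+1}/u$. Then
\[
\Prob(|G_{ij}|>u)\le\Prob(d<1/u)+C\sum_{s\ge0}2^{-sq}\,\E\big[Y^q\mathbf 1_{d<2^{s+1}/u}\big]\le Cu^{-D}.
\]
This proves Theorem 1(b).

\section{Dampers attached to a limited number of sites}

The dampers (\ref{cyclic}) extend over the whole structure. To see how much of this is necessary, consider the average over the band and over source and receiver positions in a single sample,
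\[
\langle T^n\rangle=\frac1{|I|}\int_I\frac1{N(N-1)}\sum_{i\ne j}|G_{ij}(E)|^{2n}\,dE .
\]
Let $\mathcal T_n(k)$ be its infimum over all real, $E$-independent $N\times M$ matrices $W$ with at most $k$ nonzero rows. The sites, shapes and strengths may all depend on $H$. Point dampers are included in the case $k=M$.

\begin{theorem}
Fix $M\ge1$ and $n\ge1$, and let $M\le k=k(N)\le N$. Each of the following holds with probability tending to one as $N\to\infty$.

(a) If $\Lambda=N/(k\ln N)$ exceeds a suitable constant, then
\[
\mathcal T_n(k)\ge c\,\Lambda^{(4n-M-2)/M}\quad\text{for }4n>M+2,\qquad \mathcal T_n(k)\ge c\ln\Lambda\quad\text{for }4n=M+2 .
\]

(b) If $M\ge2$, $M+2\le4n<(M+1)(M+2)$, and $\epsilon>0$ is fixed, then
\[
\mathcal T_n(k)\le N^\epsilon\,(N/k)^{(4n-M-2)/M},
\]
even when the $k$ sites are prescribed in advance.
\end{theorem}

\subsection{Counting nearly dark modes}

Write $\Gamma=\sum_{\mu=1}^M\gamma_\mu v_\mu v_\mu^T$, where the orthonormal frame $V=(v_\mu)$ is supported on $k$ sites. Order it so that $\gamma_\mu>1$ exactly for $\mu\le b$. A stiff damper acts almost as a constraint, so we let $H'$ be the compression of $H$ to the orthogonal complement of $v_1,\dots,v_b$. Let $(E_r',u_r')$ be its eigenpairs. Define $\chi_r\in\mathbb R^M$ by
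\[
\chi_{r\mu}=u_r'\cdot Hv_\mu\quad(\mu\le b),\qquad \chi_{r\mu}=u_r'\cdot v_\mu\quad(\mu>b).
\]
These quantities depend on the strengths only through $b$.

For almost every $E$ the Schur complement formula shows that the compression of $G$ to the same subspace is $(E-E'+\chi\Theta\chi^T)^{-1}$, where $E'=\mathrm{diag}(E_r')$ and
\[
\Theta^{-1}=(\text{a real symmetric matrix})-\ii\,\mathrm{diag}\big[\max(\gamma_\mu,\gamma_\mu^{-1})\big].
\]
Components with $\gamma_\mu=0$ are omitted, which can only reduce $|\chi_r|$. Compress further to a set $\cA$ of $l$ modes. The inverse of the result is
\begin{equation}
E-E'_{\cA}+\chi_{\cA}\Big(\Theta^{-1}+\sum_{r\notin\cA}\frac{\chi_r\chi_r^T}{E-E_r'}\Big)^{-1}\chi_{\cA}^T .\label{schur}
\end{equation}
The matrix in parentheses has imaginary part at most $-1$, so its inverse has norm at most one. If $|E-E_r'|\le\tau$ and $|\chi_r|^2\le\tau$ for all $r\in\cA$, the trace norm of (\ref{schur}) is at most $2l\tau$. In that case, whatever the strengths,
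\begin{equation}
G(E)\text{ has at least $l/2$ singular values}\ \ge1/(4\tau).\label{many}
\end{equation}

Next we count such modes for fixed $V$ and $b$. The eigenvectors of $H'$ are Haar distributed and independent of its eigenvalues. The projections of $Hv_\mu$, $\mu\le b$, onto the complement are independent Gaussian vectors, independent of $H'$. Given $E'$ we may therefore write
\[
\chi=\big(N^{-1/2}\xi^{(1)},\ \xi^{(2)}(\xi^{(2)T}\xi^{(2)})^{-1/2}\big),
\]
where $\xi=(\xi^{(1)},\xi^{(2)})$ is a standard Gaussian matrix with $M$ columns. Except with probability $e^{-cN}$, we have $|\chi_r|^2\le4|\xi_r|^2/N$ for all $r$.

Let $I_0$ be the middle half of $I$. With probability tending to one, $\|H\|\le3$ and $H$ has at least $cN$ eigenvalues in $I_0$. We work on this event. By interlacing, every $H'$ then has at least $cN/2$ eigenvalues in $I_0$. For $\delta\le1$ Chernoff's inequality gives
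\begin{equation}
\#\{r:E_r'\in I_0,\ |\chi_r|^2\le\delta^2/N\}\ge cN\delta^M\label{count}
\end{equation}
except with probability $2e^{-cN\delta^M}$.

There is a deterministic family of at most $e^{Ck\ln N}$ frames such that every frame supported on $k$ sites is the image of one of them under an orthogonal matrix within $N^{-5}$ of the identity. To obtain it, take a $cN^{-5}$-net of frames for each support. Put $\delta_*=(C_1/\Lambda)^{1/M}$ with $C_1$ large. By the union bound, with probability tending to one, Eq.~(\ref{count}) holds for all frames in the family, all $b$, and all dyadic $\delta\in[\delta_*,1]$. Rotating a frame is equivalent to rotating $H$, which moves the singular values of $G^{-1}$ by at most $6N^{-5}$. So for an arbitrary admissible $\Gamma$ we may use the $E_r'$ and $\chi_r$ of the nearby frame in the family, provided that $\tau\ge N^{-3}$ and $4\tau$ in Eq.~(\ref{many}) is replaced by $5\tau$.

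For each $r$ with $E_r'\in I_0$ and $|\chi_r|^2\le1/N$, put $\tau_r=\max(|\chi_r|^2,\delta_*^2/N)\ge N^{-3}$. Given $E$, list the $r$ with $|E-E_r'|\le\tau_r$ in order of increasing $\tau_r$, and apply Eq.~(\ref{many}) to each initial segment of the list. The $\lceil l/2\rceil$th largest singular value of $G$ is then at least $1/(5\tau_r)$, where $r$ is the $l$th entry. As $n\ge1$,
\[
\|G(E)\|_F^{2n}\ge\frac12\sum_r(5\tau_r)^{-2n}\,\mathbf 1_{|E-E_r'|\le\tau_r}.
\]
Integrating and using Eq.~(\ref{count}), we find
\begin{equation}
\int_I\|G\|_F^{2n}dE\ge c\sum_r\tau_r^{1-2n}\ge c\,N^{2n}\sum_{\text{dyadic }\delta\in[\delta_*,1]}\delta^{M+2-4n}.\label{lower}
\end{equation}

It remains to remove the diagonal of $G$. For any undamped site $i'\ne i$, the equation for $G$ reads $H_{i'i}G_{ii}=\sum_{j\ne i}(E-H)_{i'j}G_{ji}$. With probability tending to one, every column of $H$ has at least $N/2$ off-diagonal entries of modulus at least $1/(2\sqrt N)$. Since $k\le N/4$ and $\|E-H\|\le5$, it follows that $|G_{ii}|^2\le400\sum_{j\ne i}|G_{ji}|^2$. Jensen's inequality now gives $\langle T^n\rangle\ge cN^{-2n}\int_I\|G\|_F^{2n}dE$, and Eq.~(\ref{lower}) proves Theorem 2(a).

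\subsection{Reduction to blocks of levels}

For the upper bound we start from Gaussian couplings and correct them on the few modes that are too dark. We write $a\prec b$ if, for each $\theta>0$, $a\le N^\theta b$ with probability tending to one, simultaneously for all indices and frequencies involved.

Let $m$ be the largest number of levels in a closed unit subinterval of $NJ$. The moment bounds on $\Sigma$ and a union bound give $m\prec1$. Cut the levels in $NJ$ into blocks at every gap of length at least $1/m$. Each block $\cC$ has at most $m$ levels and diameter less than one. Let $U_{\cC}$ be the set of $x\in NI$ at distance less than $1/(2m)$ from $\cC$. Define the distance to uncontrollability \cite{Eising} of the block by
\[
\varsigma_{\cC}(w)^2=\min_{x\in\mathbb R,\ |\psi|=1}\Big[\sum_{r\in\cC}(x-x_r)^2|\psi_r|^2+\Big|\sum_{r\in\cC}\psi_rw_r\Big|^2\Big],
\]
where $\psi=(\psi_r)_{r\in\cC}$. The function $\varsigma_{\cC}$ is 1-Lipschitz in the matrix $(w_r)_{r\in\cC}$, for the operator norm. The next lemma is proved in Appendix B.

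\begin{lemma}
Suppose that $|w_r|\prec1$ for all $r$. Then $\max_{i,j}|G_{ij}|\prec1+\|\cG(x)\|$ for $x\in NI$. Moreover $\|\cG(x)\|\prec1$ if $x\in NI$ lies in no $U_{\cC}$, and
\[
\int_{U_{\cC}}\|\cG(x)\|^{2n}dx\prec1+\varsigma_{\cC}(w)^{2-4n}.
\]
\end{lemma}

For $r\in\cC$ let $u_{r1}\le u_{r2}\le\dots$ be the distances from $x_r$ to the other levels of the block, continued by ones. Put
\[
\Pi_{\cC}=\max_{r\in\cC}\,(u_{r1}\cdots u_{rM})^{-1}\ge1 .
\]
By Lemma 1(ii), all gaps in $NJ$ exceed $1/N$ except with probability $C/N$. In that case $\sum_{\cC}\Pi_{\cC}^2$ is at most the sum of $\prod_{s=1}^l|y_s-y_0|^{-2}$ over tuples of distinct levels $(y_0,\dots,y_l)$ in $NJ$ with $0\le l\le M$ and $1/N\le|y_s-y_0|\le1$. On such tuples $|\Delta(y)|\le C\prod_s|y_s-y_0|$. Lemma 1(ii) bounds the mean of this sum by $CN(\ln N)^M$. Hence
\begin{equation}
\sum_{\cC}\Pi_{\cC}^2\prec N .\label{Pi}
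\end{equation}

Suppose now that, given the levels, the $w_r$ with $r\in\cC$ are independent and have densities at most $C\lambda^{-M}$. We claim that
\begin{equation}
\Prob\Big(\varsigma_{\cC}(w)\le\eta,\ \max_{r\in\cC}|w_r|\le2\ln N\Big)\le\kappa\,\Pi_{\cC}\,(\eta/\lambda)^M,\qquad \kappa=C(m\ln N)^C\prec1 .\label{ball}
\end{equation}
Indeed, take a real minimizer $\psi$ and let $\psi_r$ be its largest component in modulus. Then $|\psi_r|\ge m^{-1/2}$, and $|x_r-x_s||\psi_s|\le2\eta$ for all $s\in\cC$. So $w_r$ lies in $2\sqrt m\,\eta$ times the set
\[
\{\text{unit ball}\}+\sum_{s\in\cC,\ s\ne r}[-1,1]\,\frac{w_s}{|x_r-x_s|}.
\]
Order the $w_s$ by increasing $|x_r-x_s|$, and choose an orthonormal basis of $\mathbb R^M$ such that the $l$th of them lies in the span of the first $l$ basis vectors, $l\le M$. The $l$th coordinate of any point of the set then has modulus at most $1+2m\ln N/u_{rl}$. This bounds the volume available to $w_r$, given the other couplings. Summing over $r$ proves Eq.~(\ref{ball}).

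\subsection{Repairing the dark modes}

The matrix $W$ is supported on the $k$ prescribed sites exactly when the columns of $w$ lie in the span of the corresponding $k$ columns of $O^T$. This is a uniformly distributed subspace, independent of the levels. We realize it as the column span of an $N\times k$ standard Gaussian matrix $(\xi,\Xi)$, also independent of the levels, where $\xi$ has $M$ columns. Every $w=\xi+\Xi L$ with a real $(k-M)\times M$ matrix $L$ is then admissible. We may assume that $|\xi_r|\le\ln N$ for all $r$. Put
\[
\delta=N^{-\epsilon}(k/N)^{1/M}.
\]
We prescribe new couplings on two kinds of block.

Call a block \emph{tight} if $\Pi_{\cC}>\delta^{-M}$. On it we prescribe $w_r=\sqrt{g_r}\,e_{\mu(r)}$. By Eq.~(\ref{Pi}) the number of tight blocks is $\prec N\delta^{2M}\le N\delta^{M+2}$, since $M\ge2$.

Call a block \emph{dark} if it is not tight and $\varsigma_{\cC}(\xi)\le\delta$. Put $\lambda_{\cC}=\delta\,\Pi_{\cC}^{1/M}\le1$, and apply Eq.~(\ref{ball}) to vectors uniformly distributed in the balls of radius $\lambda_{\cC}$ around the $\xi_r$. This shows that there exist $w_r$ with $|w_r-\xi_r|\le\lambda_{\cC}$ and $\varsigma_{\cC}(w)>\delta(2\kappa)^{-1/M}$. We prescribe such values.

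Equations (\ref{Pi}) and (\ref{ball}), applied to $\xi$, and Markov's inequality give
\begin{equation}
\#\{\cC:\varsigma_{\cC}(\xi)\le\eta\}\prec N\eta^M\qquad\text{for }\eta=2^s\delta\le2,\quad s=0,1,\dots,\label{darkcount}
\end{equation}
\[
\sum_{\cC\ \rm dark}\lambda_{\cC}^2\prec\delta^{M+2}\sum_{\cC}\Pi_{\cC}^{1+2/M}\prec N\delta^{M+2}.
\]
The last step again uses $M\ge2$. Let $\cB$ be the set of levels in tight or dark blocks, and let $\Omega$ be the $|\cB|\times M$ matrix of prescribed changes $w_r-\xi_r$. Both are independent of $\Xi$, and
\[
|\cB|\prec N\delta^M=kN^{-M\epsilon},\qquad \|\Omega\|_F^2\prec N\delta^{M+2}=k\delta^2N^{-M\epsilon}.
\]

If $\cB$ is empty, take $L=0$. Otherwise we may assume $k\ge N^\epsilon|\cB|$. The submatrix $\Xi_{\cB}$ of rows in $\cB$ then has least singular value at least $\sqrt k/2$ with probability tending to one. Take $L=\Xi_{\cB}^T(\Xi_{\cB}\Xi_{\cB}^T)^{-1}\Omega$, which realizes all the prescribed couplings. The other rows of $\Xi$ are independent of $L$, so
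\[
|w_r-\xi_r|\prec\|L\|_F\prec\delta N^{-M\epsilon/2}\qquad(r\notin\cB).
\]
Thus $|w_r|\prec1$ for all $r$. On blocks that are neither tight nor dark, $\varsigma_{\cC}(w)\ge\varsigma_{\cC}(\xi)/2$.

By Lemma 3 and Eq.~(\ref{darkcount}), the blocks that are not tight contribute to $\int_{NI}\|\cG\|^{2n}dx$ an amount
\[
\prec N\sum_{\eta=2^s\delta\le2}\eta^{M+2-4n}\prec N\delta^{M+2-4n}.
\]
If $\cC$ is tight and $x\in U_{\cC}$, use Lemma 2 with $h=\min\{d(x),1/m\}/2$. All levels outside $\cC$ are at distance at least $1/(2m)$ from $x$. Hence $\cA\subset\cC$, and those levels contribute $\prec1$ to $\alpha$ and $\beta^2$, by Eq.~(\ref{far}) below. Within $\cC$, Eq.~(\ref{lip}) applies with $d(x)/h\le2m$. We get $\sigma^2\ge h$, $\alpha\prec1$ and $\beta^2\prec1/h$, so $\|\cG(x)\|\prec1/d(x)$. Since $2n<D$, Eq.~(\ref{joint}) with $q=0$ gives $\E\,d(x)^{-2n}\le C$. The tight blocks therefore contribute $\prec N$, and so does the rest of $NI$.

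The first assertion of Lemma 3 now yields $\langle T^n\rangle\prec\delta^{M+2-4n}$. As $\epsilon$ is arbitrary, Theorem 2(b) follows.

\section{Relative variance}

Theorem 1(a) implies $\overline T\ge c$ for any dampers. With two dampers of the form (\ref{cyclic}) and (\ref{design}), $\Prob(T>t)\le Ct^{-3}$. The mean and the relative variance $\overline{T^2}/\overline T^{\,2}-1$ are then bounded, uniformly in $N$ and $E\in I$. With one damper the best tail is of order $t^{-3/2}$. The mean can be kept bounded, but the mean square is always infinite.

This last fact is invisible to the naive theory examined in Refs.~\cite{LWR,RFW}, which keeps the undamped modes and gives each a width proportional to $|w_r|^2$. In that theory a single damper with all $w_r=1$ would act as uniform absorption, and every moment would be finite.

For $M\le6$ and $k=o(N/\ln N)$, Theorem 2(a) shows that $\mathcal T_2(k)\to\infty$ in probability. The mean and the relative variance measured over the band then cannot both remain bounded. For $2\le M\le5$ and $M\le k\le cN/\ln N$, the two parts of Theorem 2 combine to give, with probability tending to one,
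\[
\mathcal T_2(k)=(N/k)^{(6-M)/M}N^{o(1)}.
\]
For example, Ref.~\cite{RFW} notes that its prediction for the variance does not exist at $M=4$. The best placement and tuning of four point dampers in a finite sample still leaves $\langle T^2\rangle\ge c\,(N/\ln N)^{1/2}$ with high probability. Table I compares the requirements for the first five moments.

\begin{table}[htbp]
\begin{tabular}{|l|c|c|c|c|c|}
\hline
order $n$ of the moment & 1 & 2 & 3 & 4 & 5\\
\hline\hline
point dampers, optimally placed (necessary) & 3 & 7 & 11 & 15 & 19\\
\hline
distributed dampers (necessary and sufficient) & 1 & 2 & 3 & 3 & 4\\
\hline
\end{tabular}
\caption{Number of dampers required for the ensemble mean of $\langle T^n\rangle$ to stay bounded as $N\to\infty$, without uniform absorption.}
\end{table}

\section{Conclusions}

In the GOE model without uniform absorption, two mechanisms produce large transmitted power. One is the chance decoupling of a mode from the dampers. It can be removed by design, but not with $o(N/\ln N)$ attachment sites. The other is the near degeneracy of $M+1$ levels, which no choice of $M$ dampers overcomes. The dampers (\ref{cyclic}) and (\ref{design}) attain the tail imposed by the second mechanism at all frequencies of a bulk band. The number of dampers needed for a bounded $n$th moment is then about $2\sqrt n$, compared with at least $4n-1$ point dampers.

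We have not determined the best constants in Theorem 1 or the factor $N^{o(1)}$ in Theorem 2, and the upper bound of Theorem 2 does not cover a single damper.

\appendix

\section{Level statistics}

Here we prove Lemma 1. Conditioning on the other levels is a standard approach to level repulsion in log-gases; see, for example, Ref.~\cite{EY}.

(i) We may assume that $R$ is large. An interval with fewer than $l$ levels contains an empty one among its $l$ equal parts. Let that part have center $t$ and half-length $\ell\ge R/(4l)$. Comparing terms gives
\[
\mathrm{Im}\,S(t+\ii\sqrt\ell)\le2\ell^{-1/2}\,\mathrm{Im}\,S(t+\ii\ell).
\]
By Eq.~(\ref{local}), both imaginary parts lie between two positive constants, except with probability $C_q\ell^{-q/2}$ for every $q$. For large $\ell$ this contradicts the inequality.

(ii) The joint density of the levels is proportional to $|\Delta(x_1,\dots,x_N)|\prod_re^{-x_r^2/4N}$. Conditioning on $N-l$ of the unordered levels gives
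\begin{equation}
\E\sum_yF(y)\Psi(y')=\E\sum_y\Psi(y')\int_{U^l}F\,p_{y'},\label{resample}
\end{equation}
where $p_{y'}$ is the probability density on $U^l$ proportional to
\[
|\Delta(t_1,\dots,t_l)|\prod_{s=1}^lf(t_s),\qquad f(t)=e^{-t^2/4N}\prod_{x_r\in y'}|t-x_r| .
\]
Write $f=|P|e^\varphi$, where the polynomial $P$ collects the factors with $|x_r-x|<2R$. For the other factors and $t\in U$,
\[
\Big|\frac1{x_r-t}-\frac1{x_r-x-\ii}\Big|\le\frac{CR}{1+(x_r-x)^2}.
\]
At most $5R^2\Sigma(x)$ levels lie within $2R$ of $x$. It follows that the number of these levels, the degree of $P$, and $\sup_U|\varphi'|$ are all at most
\[
A=CR^2\big(1+|S(x+\ii)|\big),\qquad C\ge1 .
\]

Let $t_0$ maximize $f$ on the closure of $U$. On a subinterval of length $1/A$ containing $t_0$, the function $\varphi$ varies by at most one, so $|P|\le e|P(t_0)|$. Markov's inequality for polynomials gives $|P'|\le2eA^3|P(t_0)|$ there. Hence $f\ge f(t_0)/(2e)$ on an interval of length $cA^{-3}$. Restricting the normalizing integral to this interval, we obtain
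\[
p_{y'}\le CA^{3l(l+1)/2}|\Delta| .
\]
There are at most $A^l$ tuples $y$. Equation (\ref{resample}), the Cauchy--Schwarz inequality and Eq.~(\ref{local}) prove (ii).

(iii) By (i), by (ii) for a single level, and by Eq.~(\ref{local}), we can fix constants $R$, $A_0$ and $c_0\le1$ such that the following holds with probability at least $1/2$: $U$ contains at least $l$ levels, $A\le A_0$, and no level is within $c_0$ of $x$. Let $\Psi(y')$ be the indicator of the conditions
\[
\deg P\le A_0,\qquad \sup_U|\varphi'|\le A_0,\qquad \sum_{x_r\in y'}(x-x_r)^{-2}\le C_0=2A_0/c_0^2 .
\]
On the event just described, $\Psi(y')=1$ for every tuple $y$.

Whenever $\Psi(y')=1$, the levels of $y'$ are at distance at least $C_0^{-1/2}$ from $x$. Thus $f(t)\ge c\sup_Uf$ for $|t-x|\le C_0^{-1/2}/2$. For $\eta\le C_0^{-1/2}/2$ this gives $p_{y'}\ge c|\Delta|$ on $(x-\eta,x+\eta)^l$. Let $F$ be the indicator of this cube. The right side of Eq.~(\ref{resample}) is at least $c\eta^{l(l+1)/2}$. The sum on the left is at most $l!$ and vanishes outside the event in (iii). This proves the lemma.

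\section{Integration over a block}

Here we prove Lemma 3. For $x\in NI$ let $\cC$ be the block with $x\in U_{\cC}$, or the empty set if there is none. A unit subinterval of $NJ$ holds at most $m$ levels, and the levels outside $NJ$ are at distance at least $cN$ from $x$. Therefore
\begin{equation}
\sum_{r\notin\cC}|x-x_r|^{-1}\le C(m^2+m\ln N)\prec1 .\label{far}
\end{equation}
Let $|f|_\infty\le1$, $\psi=\cG f$ and $\rho=1+|\psi|_1^{1/2}$. Equations (\ref{balance}) and (\ref{far}) give
\begin{equation}
|v|\le\rho,\qquad |(x-x_r)\psi_r|\prec\rho,\qquad \sum_{r\notin\cC}|\psi_r|\prec\rho ,\label{rho}
\end{equation}
and hence
\begin{equation}
|\psi|_1\prec1+\max_{r\in\cC}|\psi_r| .\label{ellone}
\end{equation}
For empty $\cC$ this shows $\|\cG\|\prec1$.

In general, taking basis vectors for $f$ in Eq.~(\ref{ellone}) shows that the columns of $\cG$ have $\ell^1$ norm $\prec1+\|\cG\|$. Since $\cG^T=\cG$, so do its rows. A second use of Eq.~(\ref{ellone}) gives $|\cG f|_1\prec1+\|\cG\|$ for all $|f|_\infty\le1$. The entries of $\sqrt N\,O$ are $\prec1$, so Eq.~(\ref{modal}) yields $|G_{ij}|\prec1+\|\cG\|$.

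Equation (\ref{rho}) also implies $|\sum_{r\in\cC}\psi_rw_r|\prec\rho$. By the definition of $\varsigma_{\cC}$ we get $|\psi|_1\prec(1+\varsigma_{\cC}^{-1})\rho$, and therefore
\begin{equation}
\|\cG(x)\|\prec1+\varsigma_{\cC}^{-2},\qquad x\in U_{\cC}.\label{height}
\end{equation}

It remains to bound the width of the peaks. Let $\tau\le1$, and let $t_1<\dots<t_l$ be points of $U_{\cC}$, at least $\tau$ apart, at which $\|\cG\|>1/\tau$. Choose unit vectors $\psi^{(a)}$ such that $f^{(a)}=(t_a-X+\ii ww^T)\psi^{(a)}$ has norm at most $\tau$. By Eq.~(\ref{balance}), $|w^T\psi^{(a)}|^2\le\tau$. The identity
\[
\psi^{(b)\dagger}f^{(a)}-f^{(b)\dagger}\psi^{(a)}=(t_a-t_b)\,\psi^{(b)\dagger}\psi^{(a)}+2\ii\,\psi^{(b)\dagger}ww^T\psi^{(a)}
\]
then gives $|\psi^{(b)\dagger}\psi^{(a)}|\le4/|a-b|$ for $a\ne b$. Hence $\Phi=\sum_a\psi^{(a)}\psi^{(a)\dagger}$ satisfies $\|\Phi\|_F^2\le Cl$.

By Eqs.~(\ref{balance}) and (\ref{far}), the part of $\psi^{(a)}$ outside $\cC$ has norm at most $\kappa_1\sqrt\tau$, where $1\le\kappa_1\prec1$. If $\tau\le1/(4\kappa_1^2)$, then
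\[
3l/4\le\sum_{r\in\cC}\Phi_{rr}\le\sqrt m\,\|\Phi\|_F\le\sqrt{Cml},
\]
so $l\le Cm$. Taking a maximal set of such points, we conclude that
\[
\big|\{x\in U_{\cC}:\|\cG(x)\|>1/\tau\}\big|\prec\tau .
\]
For larger $\tau$ this holds because $|U_{\cC}|\le2$. Integrating this distribution function up to the height (\ref{height}) gives $\int_{U_{\cC}}\|\cG\|^{2n}dx\prec(1+\varsigma_{\cC}^{-2})^{2n-1}$, which completes the proof.

\end{document}
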